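# Conditionally Tight Lower Bounds on Time Expansion for Dynamic Power Flows with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothschild (2023) solves a simplified dynamic optimal power flow problem with quadratic line losses by making one copy of the grid for each of its $k$ demand periods. We study how far this time expansion can be avoided.

Our main contribution is a lower bound under the orthogonal vectors hypothesis, which follows from the strong exponential time hypothesis (SETH). For no $\delta>0$ can the optimal cost on a grid with $m$ lines be approximated within a polynomial factor in time $(km)^{1-\delta}$. This holds when only one demand varies, so that the input consists of $O(k+m)$ numbers of logarithmic length. The hard instances are strictly feasible, and their grids are planar, with degree and treewidth at most three. Known linear programming algorithms match the bound on them.

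Our secondary contributions concern demands with bounded first and second derivatives. Given a demand slack of $\eta$, we show that $O(\eta^{-1/2})$ periods suffice, where Rothschild uses order $\eta^{-1}$. Under SETH, $1/2$ is the optimal exponent for deciding feasibility up to this slack when demands are polynomials and generators are rate-limited. For an additive cost error $\varepsilon$, SETH also excludes time $\varepsilon^{-1/3+\delta}$ times a polynomial in the input length. We do not show that this last exponent is tight.

# 1 Introduction

Power grids are dispatched over many periods, and from one period to the next only the demands change. Rothschild (2023) models this as a min-cost dynamic generalized flow problem with quadratic losses. He gives a fully polynomial-time approximation scheme (FPTAS) for strictly feasible instances whose feasibility margin is not too small. It copies the grid once per period and solves a convex program of size $km$, at a cost of roughly $(km)^{7/2}$ operations per bit of accuracy. Differentiable demands are first replaced by step functions.

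Better static solvers can lower the exponent $7/2$, but they still have to read all $k$ copies. Since these copies are identical, one may hope to share work between them. This looks especially promising when a single demand varies. Each period then only asks for one more value of the same convex function of one variable.

The main contribution of this paper is to show that, under a standard hypothesis, no polynomial saving is possible even then. Chapter 2 constructs the hard grids, Chapter 3 proves the lower bound, and Chapter 4 treats smooth demands.

## 1.1 Background

Static flows with concave gains can be solved to high accuracy by the algorithm of Végh (2014). Faster algorithms are now known for linear gains (Jiang et al., 2025) and for convex generalized flows (*Two-Sparse Finite-Sum Optimization*, 2026). Work can sometimes be shared between instances: Gallo et al. (1989) solve a monotone family of maximum flow problems at the cost of one.

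Min-cost flows depend on a parameter in a more complicated way. The networks of Zadeh (1973) have cost functions with exponentially many breakpoints, and Ruhe (1988) obtained the same behaviour for generalized flows. Disser and Skutella (2018) used such networks to encode NP-hard questions, and Kroer et al. (2026) used them to approximate a parabola. The folded join of Section 2.2 is a multiplicative form of Zadeh's doubling step, and is also related to the reflections of Ben-Tal and Nemirovski (2001). What we add is a way to raise the cost curve by a controlled amount on the pieces indexed by a subcube, and nowhere else.

Conditional lower bounds for repeated flow computations are known when terminals or edges change (Abboud et al., 2018; Saranurak and Wang, 2026). We know of no earlier lower bound of order $km$ for a fixed grid with one varying demand.

We use two hypotheses. The first is due to Impagliazzo and Paturi (2001), and it implies the second (Williams, 2005).

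**Hypothesis 1 (SETH).** For every $\delta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas on $D$ variables cannot be decided in time $O(2^{(1-\delta)D})$.

**Hypothesis 2 (Orthogonal vectors).** For every $\delta>0$ there is a $c$ such that the following cannot be decided in time $O(n^{2-\delta})$. Given two sets of $n$ vectors in $\{0,1\}^{D}$, where $D=\lceil c\log n\rceil$, is some vector of the first orthogonal to some vector of the second?

Our reductions are deterministic. They therefore also apply to randomized algorithms if the hypotheses do.

## 1.2 Problem statements

**Definition 1 (Grid).** A *grid* is a simple undirected graph $(V,E)$ with $m=|E|$ *lines*. Line $e$ has a resistance $r_e\ge0$ and a capacity $u_e$, with *marginal gain* $1-2r_eu_e>0$. A flow sends an amount $f\in[0,u_e]$ in each direction of $e$, of which $\gamma_e(f)=f-r_ef^2$ arrives.

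Each node $v$ has a demand $d_v(t)\ge0$ and a generator. The marginal cost of a generator is a positive, non-decreasing step function on a bounded interval. For a *rate-limited* generator, its argument is the current production rate $\pi_v(t)$. For a *cumulative* generator, it is the total production so far.

**Definition 2 (Schedule).** A *schedule* consists of piecewise continuous flows and production rates, within their limits, such that production plus inflow minus outflow is at least $d_v(t)$ for all $v$ and $t$. An instance is *feasible* if it has a schedule.

Like Rothschild's convex programs, this definition permits waste and antiparallel flows. For piecewise constant demands, neither changes the optimal cost (Rothschild, 2023, Section 2.1).

**Problem 1 (Piecewise constant demands).**
Given: an instance in which each demand is a step function, specified by the list of its own pieces. The maximal intervals on which all demands are constant are the $k$ *periods*.

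Task: approximate the minimum cost of a schedule.

This is Problem 4 of Rothschild (2023). We encode each demand separately and ask only for the cost, so that neither the input nor the output forces time $km$.

For differentiable demands, Section 5.1 of that thesis assumes that the instance remains feasible when the demands are raised by a slack $\eta$. It then uses a number of periods proportional to $1/\eta$. The corresponding decision problem is the following.

**Problem 2 (Smooth demands).**
Given: a rational $\eta\in(0,1)$ and an instance on $[0,1]$ whose demands are polynomials with $|d_v'|,|d_v''|\le1$.

Task: answer "yes" if the instance is feasible after raising every demand by $\eta$, and "no" if the original instance is infeasible. Otherwise either answer is allowed.

### Outlook

The lower bounds are obtained in three steps.

1. We build a small network with linear losses whose transfer curve is a hyperbola, except that it follows a chord on certain cells. The cells are indexed by $\{0,1\}^D$, and the chords lie on a prescribed subcube.
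2. We connect many such networks in parallel and convert the result into a grid. The power needed in cell $x$ then counts the subcubes containing $x$.
3. We let a varying demand visit the cells.

# 2 Constructing the hard grids

Throughout, $\theta=1/100$.

## 2.1 Networks and prices

A *network* has lines as in Definition 1 and a *supply* $\ell_v\in\mathbb R$ at every node. It may also have directed *arcs*. An arc with gain $g\in(0,1)$ accepts any $f\in[0,1]$ and delivers $gf$.

A vector $z\in\mathbb R^V$ *suffices* if some flow satisfies
$$\ell_v+z_v+\text{inflow}(v)-\text{outflow}(v)\ge0\qquad\forall v.$$
By concavity of the $\gamma_e$, the sufficient vectors form a convex set.

Let $p\in\mathbb R_{\ge0}^V$ be a vector of prices. The *profit* of an arc $(v,w)$ is $\max_f(gp_w-p_v)f$. The profit of a line $e$ is the sum, over its two directions $(v,w)$, of $\max_f(p_w\gamma_e(f)-p_vf)$. Put
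$$\Phi(p)=-\sum_v\ell_vp_v-\text{(sum of all profits)}.$$
Multiplying the node inequalities by the prices and adding them gives
$$p\cdot z\ge\Phi(p)\qquad\text{for every sufficient }z.\tag{1}$$

Our networks will have two terminals $v_0,v_1$. We write $(z_0,z_1)$ for a vector supported on them.

**Definition 3 (Admissibility and penalty).** A number $y$ is *admissible* if $(e^y,e^{-y})$ suffices. The network has *penalty $\beta$ at $y$* if there are prices in $[e^{-\theta},e^\theta]$ such that
$$p_{v_0}=e^{-y},\qquad p_{v_1}=e^y,\qquad \Phi(p)\ge2+\beta,$$
and no arc has positive profit.

The point $(e^y,e^{-y})$ lies on the hyperbola $z_0z_1=1$, whose tangent there is $p\cdot z=2$. By (1), a positive penalty certifies that all sufficient pairs lie beyond this tangent.

**Example 1 (Leaves).** Let $0<b\le\theta$ and $|y|\le b$.

The *flat leaf* of radius $b$ consists of two terminals with supply $-e^{-b}$ and no edges. Here $y$ is admissible. Since $\Phi=2e^{-b}\cosh y\ge2-2b$, the leaf has penalty $-2b$ at $y$.

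The *chord* of radius $b$ consists of two terminals with supply $-\cosh b$, joined by a lossless line of capacity $\sinh b$. Both $b$ and $-b$ are admissible. Moreover,
$$\Phi=2\cosh b\cosh y-2\sinh b\sinh|y|=2\cosh(b-|y|).$$
The chord thus has penalty $0$ at every such $y$, and penalty $b^2$ at $y=0$.

## 2.2 Joining networks

**Definition 4 (Joins).** Let $0<b\le\theta/2$ and $g=e^{-b}$. The *split join* $J_b(N^+,N^-)$ of two networks, called its children, has two new terminals $v_0,v_1$ with supply $-1$. In each child, with terminals $w_0,w_1$, we add $g$ to the supply of $w_0$ and $1/g$ to the supply of $w_1$. We then add four arcs of gain $g$:
$$(v_0,w_0),\ (w_1,v_1)\ \text{ for }N^+,\qquad (v_1,w_0),\ (w_1,v_0)\ \text{ for }N^-.$$
In the *folded join* $J_b(N)$, a single copy of $N$ plays both roles. It receives all four arcs, and it receives the additional supplies once.

In a split join, we call $N^+$ *active* if $y\ge0$, and $N^-$ active if $y\le0$. At $y=0$ we may choose either. The other child is *idle*.

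**Lemma 1.** Let $|y|\le2b$ and $y'=|y|-b$.

(a) In $J_b(N)$, the number $y$ is admissible if $y'$ is admissible for $N$. A penalty of $N$ at $y'$ is a penalty of the join at $y$.

(b) In $J_b(N^+,N^-)$, the number $y$ is admissible if $y'$ is admissible for the active child and $-b$ is admissible for the idle child. If the children have penalties $\beta$ and $\beta'$ at these points, then the join has penalty $\beta+\beta'$ at $y$.

*Proof.* Exchanging $v_0$ with $v_1$ negates $y$ and exchanges the roles of the children. We may hence assume $y\ge0$.

Send $e^y-1$ into the arc $(v_0,w_0)$ and $(1-e^{-y})/g$ into the arc $(w_1,v_1)$. Both amounts lie in $[0,1]$. Leave the other two new arcs empty. Then $v_0$ needs $e^y$ and $v_1$ needs $e^{-y}$. Including the additional supplies, the active child is offered
$$(ge^y,\ e^{-y}/g)=(e^{y'},e^{-y'}).$$
An idle child is offered $(g,1/g)=(e^{-b},e^b)$. This proves both claims on admissibility.

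For the penalties, use the given prices inside each child. The terminals of the active child have prices $e^{-y}/g$ and $ge^y$, so the two used arcs have zero profit. In a folded join, the other two arcs earn $e^{-y}-e^y$ and $g(e^{-y}-e^y)$ per unit. In a split join, the idle child has terminal prices $1/g$ and $g$, so its arcs earn $1-e^y$ and $g(e^{-y}-1)$ per unit. None of these numbers is positive.

The additional supplies of the active child are worth $e^{-y}+e^y$, which cancels the supplies of $v_0,v_1$. Those of an idle child are worth $2$. Thus $\Phi$ is unchanged by a folded join, and in a split join it is at least $(2+\beta)+(2+\beta')-2$. ∎

## 2.3 Marking a subcube

Fix integers $L>D\ge1$, and put
$$a_i=\theta2^{-i},\qquad a=a_D.$$
For $x\in\{0,1\}^D$ and $\xi\in[-a,a]$, define
$$y_D=\xi,\qquad y_{i-1}=(2x_i-1)(y_i+a_i)\quad(i=D,\dots,1).\tag{2}$$
By induction $|y_i|\le a_i$, and hence $y_i=|y_{i-1}|-a_i$. As $\xi$ varies, $y_0$ traverses an interval $I_x\subseteq[-\theta,\theta]$ of length $2a$, which we call the *cell* of $x$. Its midpoint $y(x)$ corresponds to $\xi=0$. Iterating $y_i=|y_{i-1}|-a_i$ from any $y_0\in[-\theta,\theta]$ shows that the cells cover this interval. By their lengths, they tile it.

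Let $H_L$ be the flat leaf of radius $a_L$, and let $H_{i-1}=J_{a_i}(H_i)$. By Lemma 1(a), every $y\in[-a_i,a_i]$ is admissible for $H_i$, with penalty $-2a_L$.

A *subcube* $Q\subseteq\{0,1\}^D$ is obtained by fixing some coordinates. Given $Q$, let $M_D$ be the chord of radius $a$, and let
$$M_{i-1}=\begin{cases}J_{a_i}(M_i),&\text{if }Q\text{ leaves }x_i\text{ free},\\ J_{a_i}(M_i,H_i),&\text{if }Q\text{ fixes }x_i=1,\\ J_{a_i}(H_i,M_i),&\text{if }Q\text{ fixes }x_i=0.\end{cases}$$
Each $H_i$ here is a fresh copy. The network $M(Q):=M_0$ has $O(DL)$ edges.

**Lemma 2.** Let $x\in\{0,1\}^D$ and $\ln\tau\in I_x$.

(a) If $x\notin Q$, then $(\tau,1/\tau)$ suffices for $M(Q)$, and $M(Q)$ has penalty $-2Da_L$ at $y(x)$.

(b) If $x\in Q$, then $(\tau,\cosh^2(a)/\tau)$ suffices for $M(Q)$, and $M(Q)$ has penalty $a^2-2Da_L$ at $y(x)$.

*Proof.* By Example 1, Lemma 1 and downward induction, both $\pm a_i$ are admissible for $M_i$. Likewise, $M_i$ has penalty $-2(D-i)a_L$ everywhere on $[-a_i,a_i]$. This gives the penalty in (a).

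Now follow the sequence (2), choosing the active child at step $i$ according to $x_i$. Suppose $x\notin Q$, and let $i$ be the first coordinate at which $x$ violates $Q$. There $H_i$ is active and $M_i$ is idle, so $y_{i-1}$ is admissible for $M_{i-1}$. At every earlier step $j$, the child $M_j$ is active and any idle child is $H_j$. Hence $y_0$ is admissible, which proves (a).

Suppose $x\in Q$. Then $M_i$ is active at every step. Taking $\xi=0$ gives the chord's penalty $a^2$, plus at most $D$ terms $-2a_L$.

Taking $\xi=\pm a$ shows that both ends of $I_x$ are admissible. So $(\tau_\pm,1/\tau_\pm)$ suffices, where $\tau_\pm=e^{y(x)\pm a}$. The convex combination of these pairs with first coordinate $\tau$ has second coordinate
$$\frac{\tau_-+\tau_+-\tau}{\tau_-\tau_+}\le\frac1\tau\cdot\frac{(\tau_-+\tau_+)^2}{4\tau_-\tau_+}=\frac{\cosh^2a}{\tau}.\qquad∎$$

## 2.4 From linear to quadratic losses

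Assume we are given subcubes $Q_1,\dots,Q_G$. Write
$$c(x)=|\{j:x\in Q_j\}|,\qquad \tau_x=e^{y(x)}.$$

**Proposition 1.** In time $G\cdot\operatorname{poly}(D+\log G)$, one can construct a connected grid with supplies $\ell_v$ and two nodes $o,s$ such that the following hold.

(i) The grid is planar, has degree and treewidth at most three, and has all marginal gains at least $0.99$. It has between $G$ and $O(GD(D+\log G))$ lines. Its data are rationals with $O(D+\log G)$ bits.

(ii) If $\ln\tau\in I_x$, then the vector $z$ that is zero except for
$$z_o=G\tau,\qquad z_s=\frac{G+c(x)\sinh^2a}{\tau}$$
suffices.

(iii) For every $x$, there are prices in $[0.98,1.02]$, with $p_o=1/\tau_x$ and $p_s=\tau_x$, such that every sufficient $z$ satisfies
$$p\cdot z\ge2G+c(x)a^2-a^4.$$

*Proof.* Choose $L=O(D+\log G)$ with $2GDa_L\le a^4/3$, and build $M(Q_1),\dots,M(Q_G)$.

*Connecting the networks.* Split every terminal of every child, and of every $M(Q_j)$, into an inner and an outer node. Join these by a lossless line of capacity $2$. The inner node keeps the edges and supply belonging to its own network. The outer node gets those added by the parent, if any.

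Join the $G$ outer nodes of the terminals $v_0$ of $M(Q_1),\dots,M(Q_G)$ by a path of lossless lines of capacity $2G$, and call its first node $o$. Do the same for the terminals $v_1$, and call the first node $s$. All degrees are now at most three.

In the flows constructed above, each network is offered less than $2$ at each terminal, so the new lines can carry them. Summing the sufficient pairs of Lemma 2 gives (ii). Give both ends of each new line the same price, so that it has no profit. Summing the penalties then gives
$$\Phi(p)\ge2G+c(x)a^2-a^4/3.$$

*Removing the arcs.* Let $X$ be a positive integer. Replace each arc $(v,w)$ of gain $g$ by a new node $v'$ and two lines:

- a lossless line $\{v,v'\}$ of capacity $1/2$;
- a line $\{v',w\}$ of capacity $X+1$ and resistance $r=(1-g)/(2X)$.

The function $\gamma(f)=f-rf^2$ satisfies $\gamma'(X)=g$. Add the supplies
$$-\tfrac12\ \text{ at }v,\qquad X+\tfrac12\ \text{ at }v',\qquad r-\gamma(X)\ \text{ at }w.$$
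To imitate a flow $f\in[0,1]$ on the arc, send the signed amount $f-\frac12$ from $v$ to $v'$, and send $X+f$ from $v'$ to $w$. Then $v$ loses $f$, the node $v'$ is balanced, and $w$ gains
$$\gamma(X+f)-\gamma(X)+r=gf+r(1-f^2)\ge gf.$$
So (ii) is preserved.

Set $p_{v'}=gp_w$. This is at most $p_v$, since the arc had no profit, and it is at least $e^{-3\theta/2}>0.98$. The lossless line has profit $(p_v-gp_w)/2$. The lossy line is profitable only from $v'$ to $w$, where the best flow is $X$ and the profit is $p_w(\gamma(X)-gX)$.

These two profits and the value of the new supplies add up to exactly $rp_w\le1/X$. A suitable $X=\operatorname{poly}(G,2^D)$ therefore lowers $\Phi$ by at most $a^4/3$ in total. The marginal gain of the lossy line is at least $1-2(1-g)\ge1-\theta$.

*Rounding.* Round resistances down, and supplies and chord capacities up, to multiples of $2^{-B}$. Every sufficient vector remains sufficient. Since prices are bounded, $\Phi$ drops by $O(m(X+1)^22^{-B})$, which is at most $a^4/3$ for some $B=O(D+\log G)$. This proves (iii).

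*The graph.* Before the arcs are removed, add an auxiliary edge between the two inner terminals of each network, unless they are already adjacent. Add one between its two outer terminals as well. Each folded join now forms a $K_4$. The split joins, the split terminals and the two paths form $4$-cycles.

The whole graph arises by repeatedly gluing one such piece to the previous ones along a single edge. This preserves planarity and treewidth at most three. So do deleting the auxiliary edges and subdividing the arcs. This proves (i). ∎

# 3 Piecewise constant demands

## 3.1 Reducing from orthogonal vectors

Let $A,A'\subseteq\{0,1\}^D$, with $|A|=k$ and $|A'|=G$. The vectors orthogonal to a fixed member of $A'$ form a subcube. Apply Proposition 1 to these $G$ subcubes. An orthogonal pair then exists exactly when $c(x)\ge1$ for some $x\in A$.

Let $R=\lceil\max_v|\ell_v|\rceil+2G+2$ and $P^*=\sum_{x\in A}(R+G/\tau_x)$. Choose rationals of $O(D+\log G)$ bits with
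$$\omega_x\in[G\tau_x,\,G\tau_x+a^4],\qquad P\in[P^*,\,P^*+a^4].$$
For an integer $\Lambda>1$, we define an instance with one period of unit length for each $x\in A$.

- Node $o$ has demand $R-\ell_o-\omega_x$ in period $x$. Every other node $v$ has the constant demand $R-\ell_v$.
- Every $v\ne s$ has a rate-limited generator with limit $4R$. Its marginal cost is $1$ up to rate $R$, and $\Lambda$ above it.
- Node $s$ has a cumulative generator with limit $4kR$. Its marginal cost is $1$ up to total production $P$, and $\Lambda$ above it.

All demands lie in $[1,2R]$, so every node can serve itself with half of its generator. Running each generator at three quarters of its limit, with a tiny flow on every line, leaves slack in all constraints. The instance is thus strictly feasible, with a margin that is inverse polynomial in $G2^D$. This is the setting of Rothschild's FPTAS.

**Lemma 3.** If there is no orthogonal pair, then the optimal cost is at most $2|V|kR$. Otherwise it is at least $\Lambda a^2/8$.

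*Proof.* In period $x$, production rates $\pi$ can meet the demands exactly when the vector
$$z_o=\pi_o-R+\omega_x,\qquad z_v=\pi_v-R\quad(v\ne o)\tag{3}$$
suffices.

Assume first that $c(x)=0$ for all $x\in A$. By Proposition 1(ii), we can take $\pi_s=R+G/\tau_x$, and $\pi_v=R$ elsewhere. Only marginal cost $1$ is paid, and the total is $(|V|-1)kR+P^*\le2|V|kR$.

Assume now that some $x\in A$ has $c(x)\ge1$, and consider any schedule. Insert (3) into Proposition 1(iii) and divide by $\tau_x$. At every time in period $x$, this gives
$$\pi_s-R-\frac G{\tau_x}+2\sum_{v\ne s}\max\{\pi_v-R,0\}\ \ge\ \frac{c(x)a^2}2-3a^4.$$
Let $W$ be the total energy produced at marginal cost $\Lambda$. Integrating over all periods and using $P\le P^*+a^4$, we obtain
$$2W\ge a^2/2-4ka^4.$$
Since $k\le2^D=\theta/a$, the right-hand side is at least $a^2/4$. ∎

Below, $B$ denotes the largest bit length of a number in the input. An approximation within a factor $\rho$ is a number between the optimal cost and $\rho$ times the optimal cost.

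**Theorem 1.** Assume Hypothesis 2, and fix $\alpha,\delta,C>0$. No algorithm approximates the optimal cost in Problem 1 within a factor $(km)^C$ in time $(km)^{1-\delta}\operatorname{poly}(B)$. This remains true on instances with all of the following properties.

- Only one demand varies, and only one generator is cumulative.
- The grid is planar, has degree and treewidth at most three, and has marginal gains at least $0.99$.
- Every node can serve itself with half of its generator.
- $k=m^{\alpha+o(1)}$ and $B=O(\log m)$.

*Proof.* Assume such an algorithm exists, and take two sets of $n$ vectors in dimension $D=\lceil c\log n\rceil$. Choose $k$ and $G$ with $k=\Theta(G^\alpha)$ and $\max\{k,G\}=n$. Cover the first set by $O(n/k)$ blocks of size $k$, and the second by $O(n/G)$ blocks of size $G$.

For each pair of blocks, build the above instance with the least integer
$$\Lambda>16|V|kR\,(km)^C/a^2.$$
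It has $G\le m\le G\operatorname{polylog}n$ and $B=O(\log n)$. By Lemma 3, the algorithm decides whether the two blocks contain an orthogonal pair. The total time is
$$\frac{n^2}{kG}\left((kG)^{1-\delta}+k+G\right)\operatorname{polylog}n=O(n^{2-\delta'}),$$
where $\delta'>0$ depends only on $\alpha$ and $\delta$. Since $c$ was arbitrary, this contradicts Hypothesis 2. ∎

Taking $\alpha$ large also excludes time $(m^{O(1)}+km^{1-\delta})\operatorname{poly}(B)$. Thus no polynomial preprocessing of the grid brings the time per period polynomially below $m$.

The cumulative generator only serves to make the gap large. Without it the periods are independent, and they still cannot be solved in a batch.

**Corollary 1.** Assume Hypothesis 2, and fix $\delta>0$. Problem 1 has no $(1+\varepsilon)$-approximation running in time $(km)^{1-\delta}\operatorname{poly}(B,\log(1/\varepsilon))$. This holds on the same grids, with one varying demand, even if all generators are rate-limited and have marginal costs in $\{1,2,4\}$.

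*Proof.* Take $\Lambda=4$, and give $s$ a rate-limited generator with limit $4R$ and marginal cost $2$. Without an orthogonal pair, the schedule of Lemma 3 costs
$$C_0=\sum_{x\in A}\big((|V|+1)R+2G/\tau_x\big).$$
The scaled prices $q=2p/\tau_x$ lie in $[1,4]$, and $q_s=2$. So the cost rate of each generator at $\pi_v$ is at least its cost rate at $R$, plus $q_v(\pi_v-R)$. By (3) and Proposition 1(iii), period $x$ costs at least
$$(|V|+1)R+2G/\tau_x+c(x)a^2-5a^4.$$
An orthogonal pair thus forces a cost of at least $C_0+a^2/2$. An inverse polynomial $\varepsilon$ separates the two cases, and we conclude as in Theorem 1. ∎

## 3.2 Matching the bound

Two published results show that time expansion is nearly optimal on the instances just constructed.

First, a second-order cone of fixed dimension has a polyhedral $\zeta$-approximation with $O(\log(1/\zeta))$ variables and constraints (Ben-Tal and Nemirovski, 2001).

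Second, consider a linear program with equality rows and $N$ bounded variables. Suppose we are given a tree decomposition of width $w$ for the graph that joins rows sharing a variable. The program can then be solved to relative accuracy $\zeta$ in $\tilde O(Nw^2\log(1/\zeta))$ expected arithmetic operations (Dong et al., 2021).

Apply the first result to every loss constraint of the time-expanded program. After deleting the row of the cumulative generator, the row graph consists of $k$ copies of the grid, with pieces of size $O(\log(1/\zeta))$ attached along the lines. It hence has a tree decomposition of width $O(\log(1/\zeta))$, and the second result applies.

Take $\zeta$ inverse polynomial in $km/\varepsilon$. The small constraint violations can be repaired by mixing in the strictly feasible schedule of Section 3.1. This gives a $(1+\varepsilon)$-approximation in $km\cdot\operatorname{polylog}(km/\varepsilon)$ expected arithmetic operations.

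# 4 Extending to smooth demands

For an instance $f$ on $[0,1]$, let $f+\eta$ be the instance with every demand raised by $\eta$. Let $\operatorname{OPT}(f)$ be the infimum of the costs of its schedules.

## 4.1 Using fewer periods

Assume that the demands are twice differentiable with $|d_v'|,|d_v''|\le\Omega$. We let the schedule be piecewise linear in time. Put
$$K=\lceil3\sqrt{\Omega/\eta}\rceil,\qquad t_j=3(j/K)^2-2(j/K)^3\quad(j=0,\dots,K).$$
Let $\varphi_j$ be the piecewise linear function that is $1$ at $t_j$ and $0$ at all other $t_i$. These functions sum to $1$. Let $\hat f$ be the piecewise constant instance whose $j$-th period has length $\int\varphi_j$ and demands $d_v(t_j)+\eta/2$.

**Proposition 2.** We have $\operatorname{OPT}(f)\le\operatorname{OPT}(\hat f)\le\operatorname{OPT}(f+\eta)$, for both kinds of generator.

*Proof.* Consecutive $t_j$ are at most $3/(2K)$ apart. Linear interpolation of a demand therefore has error at most
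$$\frac\Omega8\left(\frac3{2K}\right)^2\le\frac\eta{32}.\tag{4}$$

Take a schedule for $\hat f$. By averaging, we may assume that it is constant in each period. At time $t$, use the combination of its flows and productions with weights $\varphi_j(t)$. By (4) and concavity of the $\gamma_e$, this is a schedule for $f$. Total productions are unchanged, and the costs of rate-limited generators do not increase, by convexity.

Conversely, take a schedule for $f+\eta$. In period $j$, use its average under the density proportional to $\varphi_j$. Again, total productions are unchanged and no cost increases. By Jensen's inequality, this average meets the averaged demands plus $\eta$.

For $0<j<K$, the mean of this density is $(t_{j-1}+t_j+t_{j+1})/3$. Second differences of the $t_j$ are at most $6/K^2$ in absolute value, so this mean is within $2/K^2$ of $t_j$. For $j\in\{0,K\}$ the distance is $t_1/3\le1/K^2$. By Taylor's theorem, the averaged demand is at least
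$$d_v(t_j)-\frac{2\Omega}{K^2}-\frac\Omega2\left(\frac3{2K}\right)^2\ge d_v(t_j)-\frac\eta2.$$
We have hence obtained a schedule for $\hat f$. ∎

## 4.2 Reducing from satisfiability

Take a $\kappa$-CNF formula with $D$ variables and $\mu$ distinct, non-empty clauses. For each clause, and each assignment to its own variables that satisfies it, form the corresponding subcube. For fixed $\kappa$ this gives $G$ subcubes, where $\mu\le G\le\operatorname{poly}(D)$. Now $c(x)$ is the number of clauses satisfied by $x$. We assume that $D$ is large enough that $\mu a^2\le1/10$.

Apply Proposition 1, and define $R$ as in Section 3.1. Let $\tau(t)$ be an affine function with rational coefficients of $O(D)$ bits such that
$$\ln\tau(0)\in[-\theta,-\theta+a/2],\qquad\ln\tau(1)\in[\theta-a/2,\theta].$$
Truncating the series $1/\tau=\sum_j(1-\tau)^j$ gives a polynomial $h$ of degree $O(D)$ with
$$\left|h(t)-\frac{G+(\mu-\frac12)a^2}{\tau(t)}\right|\le\frac{a^2}{10}\qquad\forall t\in[0,1].$$
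Since $|1-\tau|\le0.011$ and $|\tau'|\le0.021$, the first two derivatives of $h$ and of $G\tau$ are at most $G$ in absolute value.

Put $\eta_0=a^2/(20|V|)$. Let $f$ be the instance in which every node has a rate-limited generator with limit $R$, and
$$d_o=R-\ell_o-\eta_0-G\tau(t),\qquad d_s=R-\ell_s-\eta_0-h(t).$$
All other nodes have demand $d_v=R-\ell_v-\eta_0$.

**Lemma 4.** If the formula is unsatisfiable, then $f+\eta_0$ is feasible. If it is satisfiable, there is a time interval of length at least $a/G$ during which the demands of $f$ can only be met with
$$\sum_v\max\{\pi_v-R,0\}\ge a^2/8.$$
In particular, $f$ is then infeasible.

*Proof.* If the formula is unsatisfiable, then every $x$ has
$$c(x)\sinh^2a\le(\mu-1)(a^2+a^4)\le(\mu-0.9)a^2.$$
Thus $h(t)\ge(G+c(x)\sinh^2a)/\tau(t)$. By Proposition 1(ii), full production meets the demands of $f+\eta_0$ at all times. The flows used there are piecewise continuous in $\tau$.

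Now let $c(x)=\mu$, and put $u=\ln(\tau(t)/\tau_x)$. Since $|y(x)|\le\theta-a$, the times with $|u|\le a/(10G)$ form an interval of length at least $a/G$. Fix such a time. At full production we have $z_o=G\tau+\eta_0$, $z_s=h+\eta_0$, and $z_v=\eta_0$ elsewhere. The prices of Proposition 1(iii) give
$$\begin{aligned}p\cdot z&\le Ge^u+\big(G+(\mu-\tfrac12)a^2\big)e^{-u}+0.102a^2+0.1a^2\\&\le2G+2Gu^2+(\mu-\tfrac12)a^2+2\mu a^2|u|+0.202a^2\\&\le2G+\mu a^2-0.27a^2.\end{aligned}$$
This falls short of the required $2G+\mu a^2-a^4$ by at least $a^2/4$. All prices are below $2$, so at least $a^2/8$ of additional production is needed. ∎

**Theorem 2.** Let $|I|$ be the input length.

(a) If all generators are rate-limited, Problem 2 can be solved in time $\eta^{-1/2}\operatorname{poly}(|I|)$.

(b) Assume SETH. For no $\delta>0$ can Problem 2 be solved in time $\eta^{-1/2+\delta}\operatorname{poly}(|I|)$. This holds even if all generators are rate-limited, only two demands vary, and the grid is planar with degree and treewidth at most three.

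*Proof.* For (a), fix one of the times $t_j$ from Section 4.1, with $\Omega=1$, and run all generators at their limits. The smallest surplus of any node is a concave function of the flow, which ranges over a box. The ellipsoid method approximates its maximum to within $\eta/8$ in polynomial time (Grötschel et al., 1988).

Answer "yes" if all $K+1$ estimates are at least $\eta/2$. This happens whenever $f+\eta$ is feasible. If it happens, interpolating the maximizing flows shows by (4) that $f$ is feasible.

For (b), take the instance of Lemma 4. Divide all amounts of power by $G$, and multiply all resistances by $G$. We obtain an instance of Problem 2 with
$$|I|=\operatorname{poly}(D),\qquad\eta=\eta_0/G=4^{-D}/\operatorname{poly}(D).$$
The supposed algorithm would decide satisfiability in time $2^{(1-2\delta)D}\operatorname{poly}(D)$ for every $\kappa$, contradicting SETH. ∎

Two varying demands are necessary in (b). With one varying demand and rate-limited generators, it is enough to check the time of peak demand.

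**Corollary 2.** Assume SETH, and fix $\delta>0$. For demands as in Problem 2, the optimal cost cannot be computed to additive error $\varepsilon$ in time $\varepsilon^{-1/3+\delta}\operatorname{poly}(|I|)$. This holds even if all marginal costs are at most $1$ and every node can serve itself.

*Proof.* In the instance of Lemma 4, give every generator marginal cost $a^3/(32G|V|R)$ up to rate $R$. Extend it to rate $4R$ at marginal cost $1$. The optimal cost is at most $a^3/(32G)$ if the formula is unsatisfiable, and at least $a^3/(8G)$ otherwise. After the same rescaling, the error $\varepsilon=a^3/(32G^2)=8^{-D}/\operatorname{poly}(D)$ separates the two cases. ∎

# 5 Discussion and future directions

## 5.1 Model assumptions

The hard grids are sparse and planar, and no line loses more than half a percent of its flow. In other respects they are finely tuned. They contain lossless lines, which the model permits, and constant loads that are polynomially larger than the swing of the varying one. Theorem 1 therefore leaves room for warm starts to work well on typical grids.

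Our construction also relies on nested copies of $K_4$. We do not know whether Theorem 1 extends to treewidth two, or whether a single varying demand can there be handled in time close to $k+m$.

## 5.2 Algorithmic assumptions

All our lower bounds are conditional. For smooth demands, the bounds meet when accuracy is measured by the demand slack, but not when it is measured by the additive cost error.

When raising all demands by $\eta$ raises the optimal cost by $O(\eta)$, Proposition 2 achieves error $\varepsilon$ with $O(\varepsilon^{-1/2})$ periods. Corollary 2 only gives the exponent $1/3$. Closing this gap is a natural direction for future work.

# 6 Summary

In Chapter 2 we constructed planar grids, of degree and treewidth at most three, whose power requirement counts the subcubes containing a bit string. The string is encoded in a single demand.

In Chapter 3 we concluded, under the orthogonal vectors hypothesis, that approximating the optimal cost over $k$ periods takes time $(km)^{1-o(1)}$. Time expansion with known solvers attains this bound on our instances.

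In Chapter 4 we reduced the number of periods for demands with two bounded derivatives from order $\eta^{-1}$ to order $\eta^{-1/2}$. Under SETH, we showed that no algorithm decides feasibility up to slack $\eta$ with a smaller exponent.

# Bibliography

Abboud, A., Vassilevska Williams, V., and Yu, H. (2018). Matching triangles and basing hardness on an extremely popular conjecture. *SIAM Journal on Computing*, 47(3).

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205.

Disser, Y. and Skutella, M. (2018). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1).

Dong, S., Lee, Y. T., and Ye, G. (2021). A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *Proceedings of STOC 2021*.

Gallo, G., Grigoriadis, M. D., and Tarjan, R. E. (1989). A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55.

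Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

Jiang, S., Kapralov, M., Li, L., and Sidford, A. (2025). Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740.

Kroer, C., Mehta, R., and Nan, T. (2026). The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556.

Rothschild, J. H. (2023). *Solving Min-Cost Concave Generalized Dynamic Flows and Approximating Dynamic Optimal Power Flows*. Master's thesis, ETH Zürich. arXiv:2404.03670.

Ruhe, G. (1988). Parametric maximal flows in generalized networks: complexity and algorithms. *Optimization*, 19(2).

Saranurak, T. and Wang, B. (2026). A note on the hardness of partially dynamic max flow. arXiv:2611.10181.

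*Two-Sparse Finite-Sum Optimization* (2026). arXiv:2612.06765.

Végh, L. A. (2014). Concave generalized flows with applications to market equilibria. *Mathematics of Operations Research*, 39(2):573–596.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3):357–365.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266.
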